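# Limits of Parabolic Approximation: Irrationality & ∃ℝ-Completeness in Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimal number of paraboloids in a global one-sided approximation of a Lipschitz function. Göß, Burlacu, and Martin bound this number from above by Mixed-Integer Linear Programming (MIP). We show that their approach cannot be made exact in any fixed dimension $n\ge2$, even for piecewise linear functions with rational data. First, for every $m$ we construct a function for which one paraboloid suffices, whereas at least $m$ are needed if the coefficients are rational. Hence every valid MIP model with rational data, whatever its size, misses the optimum by a factor of at least $m$. Second, deciding whether $K$ paraboloids suffice is complete for the existential theory of the reals. Optimal approximations can require any prescribed real algebraic number, or rational coefficients with exponentially many digits. These results concern an exactly prescribed accuracy. If the accuracy may be relaxed by a fixed factor below two, we prove that the minimal number is still NP-hard to approximate within some constant factor.

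**Keywords:** mixed-integer nonlinear programming, quadratic approximation, existential theory of the reals, algebraic universality

## 1. Introduction

Let $f$ be a Lipschitz function on a box $\mathcal D\subset\mathbb R^n$ and let $\varepsilon>0$. A *paraboloid* is a function $p(\mathbf x)=\sum_i(\alpha_ix_i^2+\beta_ix_i)+\gamma$. Paraboloids $p^1,\dots,p^K$ form an *$\varepsilon$-approximation* of $f$ if, for all $\mathbf x\in\mathcal D$,

$$\max_{l} p^l(\mathbf x)\ge f(\mathbf x)-\varepsilon,\tag{C1}$$

$$\max_{l} p^l(\mathbf x)\le f(\mathbf x).\tag{C2}$$

Our subject is the smallest possible $K$, which we denote by $K(f,\varepsilon)$.

Göß, Burlacu, and Martin [15] introduced these approximations to relax a mixed-integer nonlinear program to a quadratically-constrained one without new variables. Every paraboloid costs one constraint, so they search for the smallest $K$ that a MIP model admits. They point out that this number may exceed $K(f,\varepsilon)$ [15, Section 3.1]. It is natural to ask how large the gap can be and whether a better model closes it.

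Later work has concentrated on speed. Göß [14] computes approximations of univariate functions from left to right, without a MIP. On the side of lower bounds, Gaubert, McEneaney, and Qu [13] determine error rates for maxima of quadratics with a common Hessian. Duguet, Ngueveu, and Lamothe [11] bound the number of linear pieces in a multivariate corridor by means of incompatible points.

The closest complexity results come from computational geometry. It is NP-hard to approximate three-dimensional polyhedra with the fewest facets [9] and planar shapes with the fewest discs [5]. Nested polytopes can require irrational coordinates [8], and the nested polytope problem is $\exists\mathbb R$-complete when the dimension is part of the input [10]. In the plane, irrationality and $\exists\mathbb R$-completeness are known for guarding a polygon [2, 3], and $\exists\mathbb R$-completeness also for covering it by convex pieces [1]. From [3] we borrow the idea of encoding a constraint by a segment that two objects must cover jointly. Those constructions rely on walls that confine each object. A paraboloid lives on the entire domain, and we are not aware of a comparable result for it.

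Section 2 turns lists of local conditions into Lipschitz functions. Section 3 separates real from rational coefficients, and Section 4 encodes polynomial systems. Section 5 treats relaxed accuracies, and Section 6 concludes.

### 1.1. Contribution

All results hold in every fixed dimension $n\ge2$ and for rational piecewise linear functions.

We show that the gap left open in [15] is unbounded for every valid MIP model with rational data, even when $K(f,\varepsilon)=1$ (Theorem 3.1 and Corollary 3.2). This needs no complexity assumption.

Our main result is that deciding $K(f,\varepsilon)\le K$, with $K$ in unary, is $\exists\mathbb R$-complete (Theorem 4.5). Thus, finding the smallest parabolic relaxation of one bivariate function is as hard as deciding the feasibility of a general non-convex quadratic system. The reduction reproduces the solutions of the system in the coefficients of the paraboloids (Theorem 4.6).

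These statements use the accuracy $\varepsilon$ exactly. We complement them by an inapproximability result that tolerates the accuracy $\rho\varepsilon$ for any fixed $\rho<2$ (Theorem 5.1). We make no claim for $n=1$, the setting of the experiments in [14, 15].

### 1.2. Notation

Vectors are bold, $\mathbf e_i$ is a unit vector, and $[m]=\{1,\dots,m\}$. Distances and Lipschitz constants refer to $\|\cdot\|_\infty$. Such a Lipschitz constant is also valid for the norm $\|\cdot\|_1$ used in [15].

A *rational piecewise linear* function is continuous and is given by a triangulation of $\mathcal D$ with rational vertices and rational values. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. It satisfies $\mathrm{NP}\subseteq\exists\mathbb R\subseteq\mathrm{PSPACE}$.

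All constructions are given for $n=2$. For $n>2$, regard $f$ as a function on $\mathcal D\times[0,1]^{n-2}$. Approximations extend trivially, and they restrict to $\mathcal D$ by setting the new variables to zero.

## 2. From Obstacles & Targets to Lipschitz Functions

We describe instances by finitely many *obstacles* and *targets*. Each is a segment in $\mathcal D$ with rational endpoints, possibly a single point, and carries a rational affine *level* $h$. A function $q$ *respects* an obstacle if $q\le h$ on it. It *serves* a point $\mathbf z$ of a target if $q(\mathbf z)\ge h(\mathbf z)$.

**Lemma 2.1.** *Let $\mathcal D\subset\mathbb R^2$ be a rational box, and let $\underline h<\overline h$ and $\Lambda\ge\varepsilon:=\overline h-\underline h$ be rational. Suppose that all levels lie in $[\underline h,\overline h]$ and that every obstacle has distance at least $1$ from every target. Then one can compute in polynomial time a rational piecewise linear, $2\Lambda$-Lipschitz function $f$ with the following properties.*

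*(a) $f\le h$ on obstacles and $f-\varepsilon\ge h$ on targets. Moreover, $f-\varepsilon$ never exceeds the largest level of a target.*

*(b) If $P:\mathcal D\to[\underline h,\overline h]$ is $\Lambda$-Lipschitz, respects all obstacles, and serves all target points, then $f-\varepsilon\le P\le f$.*

*Proof.* See Appendix A.1. ∎

By (a), every member of an $\varepsilon$-approximation respects all obstacles, and every target point is served by some member.

The next lemma replaces the walls of a polygon. It uses that paraboloids have no bivariate terms.

**Lemma 2.2.** *Let $q\le4$ on $\mathcal D$ be a paraboloid, and let $R>0$ and $\mathbf y,\mathbf z\in\mathcal D$. If $q(\mathbf y)\ge0$, $q(\mathbf z)\ge0$, and $q(\mathbf y\pm R\mathbf e_i)\le-1$, then $|y_i-z_i|\le2R$.*

*Proof.* See Appendix A.2. ∎

## 3. Parabolic Approximation – Limits of the MIP Approach

**Theorem 3.1** (Rational gap). *For every $m\in\mathbb N$, there are a rational piecewise linear $f$ and a rational $\varepsilon$ such that $K(f,\varepsilon)=1$, but every $\varepsilon$-approximation with rational coefficients has at least $m$ members.*

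*Proof.* Write $(x,y)$ for the coordinates and set

$$\omega=1+\sqrt2,\qquad p^*(x,y)=\omega(y-x^2)-y^2 .$$

Let $\mathcal D=[0,2m+1]\times[-1,(2m+1)^2]$. For $j\in[2m+1]$, the point $(j,j^2)$ gets the level $-j^4$. It is a target for even $j$ and an obstacle for odd $j$. Two further obstacles are

- the segment $\{0\}\times[0,1]$ with level $\tfrac12+y$, and
- the segment $[0,1]\times\{-1\}$ with level $-3-2x$.

The paraboloid $p^*$ attains the level at every point $(j,j^2)$. It respects the two segments because

$$\tfrac12+y-p^*(0,y)=\big(y-\tfrac1{\sqrt2}\big)^2,\qquad -3-2x-p^*(x,-1)=\omega\big(x-\tfrac1\omega\big)^2. \tag{1}$$

Choose $\underline h,\overline h,\Lambda$ so that Lemma 2.1 applies with $P=p^*$. Then $K(f,\varepsilon)=1$.

Now let $q\le f$ be a paraboloid that serves two targets $(j,j^2)$ and $(k,k^2)$ with $j<k$. The polynomial $g(x)=q(x,x^2)+x^4$ has degree at most four and no cubic term. Let $A$ be its coefficient of $x^4$. At the nodes $j-1,j,j+1,k,k+1$, the values of $g$ are alternately non-positive and non-negative, starting with non-positive.

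The fourth divided difference at these nodes equals $A$ and is a sum of non-positive terms. The third divided difference at the first four nodes is non-negative and equals $A$ times the sum of those nodes. Hence $A=0$, all five values vanish, and $g\equiv0$.

Comparing coefficients gives $q=t(y-x^2)-y^2$ for some $t$. By (1), the obstacle point $(0,1/\sqrt2)$ forces $t\le\omega$, and the obstacle point $(1/\omega,-1)$ forces $t\ge\omega$. So $q=p^*$. Consequently, a paraboloid $q\le f$ with rational coefficients serves at most one of the $m$ targets. ∎

Call a finite mixed-integer linear system with rational data a *valid model* for $(f,\varepsilon,K)$ if its variables include the coefficients of $K$ paraboloids and every feasible solution yields an $\varepsilon$-approximation. By [15, Theorems 2.5 and 2.6], the model of that paper is of this kind when $f$ and its parameters are rational and its objective is fixed to zero.

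**Corollary 3.2.** *For the instance of Theorem 3.1, every valid model with $K<m$ is infeasible.*

*Proof.* Fixing the integer variables of a feasible solution leaves a non-empty rational polyhedron, which contains a rational point. ∎

One might hope to repair this by admitting square roots, or by asking only for the number $K(f,\varepsilon)$. The next section addresses both ideas.

## 4. Encoding Polynomial Equations by Paraboloids

### 4.1. Harmonic Systems

A *bounded system* has variables $z_j$, each restricted to a closed rational interval in $[-1,1]$, and equations of the forms $z_i+z_j=z_k$ and $z_iz_j=z_k$. Intervals may be single points.

By [3], it is $\exists\mathbb R$-hard to decide whether equations of the forms $X=1$, $X+Y=Z$, and $XY=1$ have a solution with all variables in $[\frac12,2]$. Halving all variables shows that the feasibility of bounded systems is $\exists\mathbb R$-hard.

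Paraboloids produce different equations. A *harmonic system* has variables $a_j$, each restricted to a closed rational interval $I_j\subseteq[-\frac1{400},\frac1{400}]$, and equations of the forms

$$a_i+a_j=0, \tag{N}$$

$$\frac1{1+a_i}+\frac1{1+a_j}=\frac2{1+a_k}. \tag{H}$$

Indices may coincide. We fix $\sigma=2^{-10}$.

**Lemma 4.1.** *A bounded system can be transformed in polynomial time into a harmonic system with linearly many variables and equations, such that the solutions correspond bijectively. The correspondence satisfies $1/(1+a_j)=1-\sigma z_j$ for each original variable $z_j$. All other variables are rational functions of $\mathbf z$ over $\mathbb Q$.*

*Proof.* See Appendix A.3. ∎

### 4.2. The Construction

Let a harmonic system with $N$ variables be given. For every $j$, we add the trivial equation (H) with all three indices equal to $j$. Let $M$ be the resulting number of equations (H). We will apply Lemma 2.1 with

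$$\underline h=-1,\qquad \overline h=2,\qquad \Lambda=4,\qquad \mathcal D=[-20(N+5),\,2000M+500]^2 .$$

Thus $\varepsilon=3$ and $f$ is $8$-Lipschitz. All targets will have level at most $1$, so $f\le4$.

Everything is placed near the lattice $20\mathbb Z^2$, with targets within distance $4$ and obstacles within distance $8$. A coordinate within $8$ of $20k$ is said to have *index* $k$. Targets that consist of a single point are called *anchors*. To *flank* an anchor $\mathbf y$ in direction $i$ at distance $R$ means to add the obstacles $\mathbf y\pm R\mathbf e_i$ with level $-1$.

**Ridges.** A ridge stores one number. It has an axis $i$, an index $k$, an interval $I\subseteq[-\frac14,\frac14]$, and a local coordinate

$$s\in\{\,x_i-20k,\quad 3-(x_i-20k),\quad 1-(x_i-20k)\,\}.$$

It is a *column* if $i=1$ and a *row* if $i=2$. We write $t$ for the other coordinate of $\mathbf x$. Its intended paraboloids are

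$$\psi_\tau(s)=\frac s2+\frac{s(2-s)}{2(1+\tau)},\qquad \tau\in I .$$

Factoring $\psi_\tau$ and $\psi_\tau-1$ gives

$$\psi_\tau(s)\ge0\iff 0\le s\le3+\tau,\qquad \psi_\tau(s)\ge1\iff 1+\tau\le s\le2. \tag{2}$$

Moreover, $\psi_\tau\le2$ everywhere, $\psi_\tau\le-1$ outside $(-1,4)$, and $|\psi_\tau'|\le4$ on $[-1,4]$.

Let $t_\nu=-20(N+\nu)$ for $\nu\in[3]$. In the coordinates $(s,t)$, every ridge receives

- the anchors $(0,t_1)$, $(2,t_2)$, $(0,t_3)$ with levels $0,1,0$, each flanked in direction $i$ at distance $5$;
- the obstacles $(2,t_1)$, $(0,t_2)$, $(2,t_3)$ with levels $1,0,1$;
- the obstacles $(1,t_1)$ and $(3,t_1)$ with levels $\psi_{\min I}(1)$ and $\psi_{\max I}(3)$.

Each variable $a_j$ gets one row and one column. Both have index $-j$, local coordinate $s=x_i+20j$, and interval $I_j$.

**Links.** Consider a row and a column, in either order, with local coordinates $s$ and $s'$. A *link* of gain $\lambda\ge1$ from the first to the second consists of the two target segments

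$$(s,s')=\big(3+\tfrac u\lambda,\;3-u\big)\ \text{ with level }0,\qquad (s,s')=\big(1+\tfrac u\lambda,\;1-u\big)\ \text{ with level }1,$$

where $|u|\le\frac12$. For each equation (N), we link the row of $a_i$ to the column of $a_j$ with gain $1$.

**Adders.** The $l$th equation (H) gets an *adder* with local coordinates

$$(X,Y)=\frac{\mathbf x-2000l\,(1,1)}{120}.$$

Its intended paraboloids are

$$r_{U,V}=\frac{X+2Y}3+U\,X(1-X)+V\,Y(1-Y).$$

The adder receives the anchors $(0,0)$ and $(1,1)$ with levels $0$ and $1$. Both are flanked in both directions at distance $360$, which is three local units. It also receives the obstacles $(1,0)$ and $(0,1)$ with levels $\frac13$ and $\frac23$.

For $U,V\in[0.9,1.1]$, the $X$-part and the $Y$-part of $r_{U,V}$ are each at most $\frac34$, and each is at most $-2$ outside $(-1,3)$. Hence $r_{U,V}\le2$ everywhere and $r_{U,V}\le-1$ outside $(-1,3)^2$. On this square, $r_{U,V}$ is $1$-Lipschitz in $\mathbf x$.

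Along the sides and the diagonal of the unit square, $r_{U,V}$ depends on only one of the numbers $\kappa\in\{U,V,U+V\}$. We read each of them twice, as listed in Table 1.

| $\kappa$ | $\kappa_0$ | $\theta$ | $\lambda$ | low line | high line | low port | high port | connectors | source |
|---|---|---|---|---|---|---|---|---|---|
| $U$ | $1$ | $1/3$ | $40$ | $(w,0)$ | $(w,1)$ | $(8,0)$ | $(2,6)$ | columns | row of $a_i$ |
| $V$ | $1$ | $2/3$ | $80$ | $(0,w)$ | $(1,w)$ | $(0,10)$ | $(6,4)$ | rows | column of $a_j$ |
| $U+V$ | $2$ | $1/2$ | $60$ | $(w,w)$ | $(w,w)$ | $(9,9)$ | $(3,3)$ | columns | row of $a_k$ |

*Table 1. The six ports of an adder. Lines are given in local coordinates. The port entries are indices relative to $(100l,100l)$. Note that $\lambda=120\,\theta$.*

For each line of the table we add two target segments, both parametrized by $|u|\le\frac1{2\lambda}$.

- The *low port* has level $0$ and consists of the points of the low line with $w=1+\theta(1+u)$.
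- The *high port* has level $1$ and consists of the points of the high line with $w=\theta(1+u)$.

Each port gets a ridge of its own, called its *connector*. The connector has the type stated in the table, the index $k$ of the port in its axis, and the interval $[-\frac14,\frac14]$. Its local coordinate is $s=3-(x_i-20k)$ for a low port and $s=1-(x_i-20k)$ for a high port. Along the port we therefore have $s=3-\lambda u$ and $s=1-\lambda u$, respectively. We link the source to both of its connectors with gain $\lambda$.

**Background.** Finally, we add the anchor $\mathbf b=-20(N+4)\,(1,1)$ with level $-1$, flanked in both directions at distance $1$.

A *group* is a ridge, an adder, or the background. The number of groups is

$$K=2N+7M+1 .$$

An obstacle and a target share their pair of indices only at the anchors of ridges and at $\mathbf b$, and there they have distance at least $1$. All levels lie in $[-1,2]$. So Lemma 2.1 applies and defines $f$.

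### 4.3. Existence & Rigidity of a Solution

We first record what the parts do in isolation.

**Lemma 4.2.**

*(a) A paraboloid serves the anchors of a ridge and respects its obstacles if and only if it equals $\psi_\tau(s)$ for some $\tau\in I$.*

*(b) A paraboloid serves the anchors of an adder and respects the obstacles $(1,0)$ and $(0,1)$ if and only if it equals $r_{U,V}$ for some $U,V\in\mathbb R$.*

*(c) For $|\tau|,|\tau'|\le\frac14$, the paraboloids $\psi_\tau(s)$ and $\psi_{\tau'}(s')$ jointly serve a link of gain $\lambda$ if and only if $\tau'=-\lambda\tau$.*

*(d) Fix a line of Table 1, and let both connectors carry $\psi_{-\lambda a}$ with $|a|\le\frac1{400}$. Then each of the two ports is served jointly by its connector and $r_{U,V}$ if and only if $\kappa=\kappa_0/(1+a)$.*

*Proof.* (a) Write $q=q_1(s)+q_2(t)$. The anchor and the obstacle at $s\in\{0,2\}$ give $q_1(2)-q_1(0)\le1$ at $t_1$, and $q_1(2)-q_1(0)\ge1$ at $t_2$. So this difference equals $1$, which forces $q(0,t_\nu)=0$ for all three $\nu$. Hence $q_2$ is constant and $q=\frac s2+\mu s(2-s)$ for some $\mu$. The obstacles at $s=1$ and $s=3$ say that

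$$\frac1{2(1+\max I)}\le\mu\le\frac1{2(1+\min I)} .$$

Thus $q=\psi_\tau$ with $\tau\in I$. Conversely, each such $\psi_\tau$ meets these conditions and respects the flanks, which lie at $s\in\{-5,-3,5,7\}$.

(b) Every paraboloid satisfies $q(0,0)+q(1,1)=q(1,0)+q(0,1)$. The four conditions therefore hold if and only if all are tight, and this describes the family $r_{U,V}$.

(c) By (2), the first paraboloid serves the points $u\le\lambda\tau$ of the level-$0$ segment, and the second serves the points $u\ge-\tau'$. Since $-\tau'$ is interior to the range of $u$, the segment is served if and only if $-\tau'\le\lambda\tau$. On the level-$1$ segment, the served points are $u\ge\lambda\tau$ and $u\le-\tau'$. This gives the reverse inequality.

(d) On the low line, $r_{U,V}=\kappa_0\theta w+\kappa w(1-w)$. On the high line, $r_{U,V}=1-\kappa_0\theta(1-w)+\kappa w(1-w)$. On the two ports this becomes

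$$r_{U,V}=\theta w\,\big(\kappa_0-\kappa(1+u)\big)\qquad\text{and}\qquad r_{U,V}-1=\theta(1-w)\big(\kappa(1+u)-\kappa_0\big),$$

respectively. The factors in front are positive, and $a$ is interior to the range of $u$. By (2), the low connector serves exactly the points $u\ge a$. So the low port is served if and only if $\kappa(1+a)\le\kappa_0$. The high connector serves exactly the points $u\le a$. So the high port is served if and only if $\kappa(1+a)\ge\kappa_0$. ∎

**Theorem 4.3** (Existence). *Every solution $\mathbf a$ of the harmonic system yields a $3$-approximation of $f$ by $K$ paraboloids with coefficients in $\mathbb Q(\mathbf a)$.*

*Proof.* We choose one paraboloid per group:

- $\psi_{a_j}$ for the row and for the column of $a_j$;
- $\psi_{-\lambda a}$ for a connector whose source carries $a$, noting that $|\lambda a|\le\frac15$;
- $r_{U,V}$ with $U=1/(1+a_i)$ and $V=1/(1+a_j)$ for an adder;
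- the constant $-1$ for the background.

Their maximum $P$ takes values in $[-1,2]$ and is $4$-Lipschitz, by the bounds stated for $\psi_\tau$ and $r_{U,V}$. By (N), (H), and Lemma 4.2, it serves all target points.

Each obstacle is respected by the paraboloid of its own group. It remains to check that all other paraboloids are at most $-1$ there. The paraboloid of a ridge exceeds $-1$ only where $|x_i-20k|<4$. That of the $l$th adder exceeds $-1$ only where both coordinates lie between $20(100l-6)$ and $20(100l+18)$.

An obstacle of a ridge has the index of that ridge in the ridge's axis, and one of the indices $-N-1,-N-2,-N-3$ in the other axis. The obstacles of the $l$th adder have indices in $100l+\{-18,-12,0,6,18,24\}$. Those of the background have index $-N-4$. Ridge indices lie in $\{-N,\dots,-1\}$ or in some $100l+\{2,3,4,8,9,10\}$. So no obstacle lies in the region of another group, and Lemma 2.1(b) applies. ∎

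**Theorem 4.4** (Rigidity). *Every $3$-approximation of $f$ has at least $K$ members. If it has exactly $K$, then there is a solution $\mathbf a$ of the harmonic system such that, for every $j$, it contains the paraboloid $\psi_{a_j}$ of the row of $a_j$.*

*Proof.* Let $q$ be a member. We first show that serving an anchor confines $q$.

(i) *If $q$ serves $\mathbf b$, it serves no other target point.* The function $\tilde q=q+1$ is non-negative at $\mathbf b$ and non-positive at $\mathbf b\pm\mathbf e_i$. It is therefore concave on both axis-parallel lines through $\mathbf b$, and non-positive on them at distance at least $1$ from $\mathbf b$. Any other target point $\mathbf z$ differs from $\mathbf b$ by more than $1$ in both coordinates, so

$$\tilde q(\mathbf z)=\tilde q(z_1,b_2)+\tilde q(b_1,z_2)-\tilde q(\mathbf b)\le0 .$$

But $\mathbf z$ has level at least $0$.

(ii) *If $q$ serves an anchor of a ridge with axis $i$ and index $k$, it serves only target points whose $i$th coordinate has index $k$.* By (i) and Lemma 2.2 with $R=5$, such a point is within $10$ of the anchor in this coordinate. Targets with different indices are at least $12$ apart.

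(iii) *If $q$ serves an anchor of an adder, it serves only anchors and ports of this adder.* By (i) and Lemma 2.2 with $R=360$, a served point is within $720$ of the anchor in both coordinates. Every other target has a negative index or belongs to another adder, and is farther away.

By (i)–(iii), no member serves anchors of two different groups. Hence there are at least $K$ members.

Suppose there are exactly $K$. Then each group has one member, and this member serves all anchors of the group. By Lemma 4.2(a) and (b), the members of ridges are of the form $\psi_\tau$ with $\tau\in I$, and those of adders are of the form $r_{U,V}$. Let $a_j$ and $a_j'$ be the parameters of the row and the column of the $j$th variable.

By (i)–(iii), points of a link can be served only by the two linked ridges. Points of a port can be served only by its adder and its connector. Indeed, connectors have the relative indices $2,3,8,9$ as columns and $4,10$ as rows, so each port in Table 1 matches exactly one of them. Lemma 4.2(c) and (d) now give

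$$a_i+a_j'=0\quad\text{for each equation (N)},\qquad \frac1{1+a_i}+\frac1{1+a_j'}=\frac2{1+a_k}\quad\text{for each equation (H)}.$$

The added equations (H) with $i=j=k$ imply $a_j'=a_j$ for all $j$. Hence $\mathbf a$ solves the system. ∎

### 4.4. Complexity & Universality

**Theorem 4.5** (Completeness). *Fix $n\ge2$. Given a rational piecewise linear $f$, a rational $\varepsilon>0$, and $K$ in unary, deciding whether $K(f,\varepsilon)\le K$ is $\exists\mathbb R$-complete. Hardness holds already for $8$-Lipschitz functions and $\varepsilon=3$.*

*Proof.* Hardness follows from Lemma 4.1 and Theorems 4.3 and 4.4.

For membership, it suffices by [12] to verify a real certificate in polynomial time on a real RAM. The certificate is the list of coefficients. On each simplex of the triangulation, a violation of (C1) or (C2) is an existential sentence in $n$ variables with $O(K)$ polynomials of degree at most two. For fixed $n$, such a sentence can be decided with polynomially many arithmetic operations and comparisons [6]. ∎

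Feasibility of a MIP is in NP. So, unless $\mathrm{NP}=\exists\mathbb R$, no MIP constructed in polynomial time is feasible exactly when $K(f,\varepsilon)\le K$. This holds even if its solutions are not required to describe any paraboloids.

**Theorem 4.6** (Universality).

*(a) For every real algebraic number $\zeta$, there is a rational piecewise linear $f$ such that every $3$-approximation with $K(f,3)$ members has a coefficient that generates $\mathbb Q(\zeta)$.*

*(b) For every $m$, there is a rational piecewise linear $f$ of encoding length polynomial in $m$, with $K(f,3)=O(m)$, that has the following property. Some $3$-approximation with $K(f,3)$ members has rational coefficients, but each one has a coefficient whose denominator exceeds $2^{2^m}$.*

*Proof.* Apply the construction to a feasible bounded system. Then $K(f,3)=K$. By Theorem 4.4 and Lemma 4.1, every optimal approximation contains the quadratic coefficients

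$$-\frac1{2(1+a_j)}=\frac{\sigma z_j-1}2$$

for some solution $\mathbf z$.

(a) Dividing by an integer, we may assume $|\zeta|<1$. Restrict $z_1$ to a rational interval in $[-1,1]$ that isolates $\zeta$ among the roots of its minimal polynomial. Scale this polynomial so that the absolute values of its coefficients sum to at most one. Its evaluation at $z_1$ is then a sequence of sums and products within $[-1,1]$. Fixing the result to zero gives a feasible bounded system that forces $z_1=\zeta$.

(b) Take $z_0=\frac12$ and $z_j=z_{j-1}^2$ for $j\in[m]$. The unique solution is rational and has $z_m=2^{-2^m}$. Theorem 4.3 provides the rational approximation. ∎

## 5. Parabolic Approximation with Relaxed Accuracy

The preceding constructions exploit tight constraints. We now show that a substantial tolerance still does not make the problem easy. Subdividing the edges of a graph of degree three is a standard route to such results for geometric covering problems, see [7].

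**Theorem 5.1** (Inapproximability). *There is an absolute constant $c>0$ such that the following holds for every fixed $n\ge2$ and $\rho\in[1,2)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, from a rational piecewise linear $f$ and a rational $\varepsilon$, an integer $k$ with*

$$K(f,\rho\varepsilon)\le k\le(1+c)\,K(f,\varepsilon).$$

*This remains true if $\varepsilon$ is fixed and the Lipschitz constant and the side lengths of $\mathcal D$ are polynomially bounded.*

*Proof.* For some $c_0\in(0,1)$, it is NP-hard to approximate the vertex cover number $\operatorname{vc}(G)$ of graphs of maximum degree three within a factor of $1+c_0$ [4]. Let $G$ be such a graph, with vertices and edges numbered from $1$.

Obtain $G'$ by replacing each edge $e=uv$, $u<v$, with a path $u,e',e'',v$. Each such path needs one inner vertex in a cover, and two if neither end is chosen. Hence $\operatorname{vc}(G')=\operatorname{vc}(G)+|E|$. Also, $|E|\le3\operatorname{vc}(G)$.

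*Targets.* Fix a rational $\eta>0$ with $\rho(1+\eta)<2+\eta$ and an integer $R$ with $\eta R^2\ge9(1+\eta)$. Set $S=4(R+4)$. Choose offsets $j_e\in[3]$ that are distinct for edges with the same larger endpoint. The edges $ue'$, $e'e''$, $e''v$ of $G'$ become the targets

$$(Se,\,Su),\qquad (Se,\,Sv+j_e),\qquad (Se+1,\,Sv),$$

all with level $1$. Two targets that come from non-adjacent edges of $G'$ differ in both coordinates. They also lie within distance $3$ of different points of $S\mathbb Z^2$.

*Obstacles.* Let $Q$ be a prime of polynomial size that exceeds all coordinates of targets. For each such non-adjacent pair $\mathbf y,\mathbf z$, choose $j\in[Q-1]$ with $\frac jQ\|\mathbf z-\mathbf y\|_\infty\in[R+4,R+5]$. This is possible because $R+5<\|\mathbf z-\mathbf y\|_\infty<Q$. Add the obstacles $\mathbf y\pm\frac jQ(\mathbf z-\mathbf y)$ with level $0$.

The coordinates of these obstacles are at least $1/Q$ away from the integers. Their distance from $S\mathbb Z^2$ is at least $R+1$. We apply Lemma 2.1 on a box containing all these points, with $\underline h=0$, $\overline h=\varepsilon=1+\eta$, and a sufficiently large $\Lambda=O(Q)$.

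*Upper bound.* Assign to the vertices $v$, $e'$, and $e''$ of $G'$ the paraboloids

$$1-Q^2(x_2-Sv)^2,\qquad 1-Q^2(x_1-Se)^2,\qquad 1+\eta-\tfrac\eta9\,\|\mathbf x-(Se,Sv)\|_2^2 ,$$

where in the last one $v$ is the larger endpoint of $e$. Each respects all obstacles, serves the targets of its incident edges, and has a $\Lambda$-Lipschitz positive part. A vertex cover of $G'$ together with the constant $0$ therefore gives $K(f,\varepsilon)\le\operatorname{vc}(G')+1$.

*Lower bound.* In a $\rho\varepsilon$-approximation, every target has a member whose value there is at least $1+\varepsilon-\rho\varepsilon>0$. Suppose a member is positive at $\mathbf y$. It is non-positive at the two obstacles on either side of $\mathbf y$, so it is concave on their line and non-positive at $\mathbf z$.

The targets at which one member is positive thus correspond to pairwise adjacent edges of $G'$. As $G'$ has no triangles, these edges share a vertex. Hence $K(f,\rho\varepsilon)\ge\operatorname{vc}(G')$.

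An integer $k$ as in the statement consequently satisfies

$$\operatorname{vc}(G)\le k-|E|\le(1+4c)\operatorname{vc}(G)+1+c .$$

Take $c=c_0/5$. Graphs with $\operatorname{vc}(G)<2/c$ can be solved by enumeration. For all others, the right-hand side is at most $(1+c_0)\operatorname{vc}(G)$. ∎

## 6. Conclusion & Future Work

In two or more variables, the gap between the MIP approach of [15] and the minimal number of paraboloids is not a defect of one particular model. It is unbounded for every valid model with rational data, and the exact problem is $\exists\mathbb R$-complete. This supports the practice in [14, 15] of decomposing factorable functions into univariate parts before approximating them.

Our hard functions are piecewise linear and built for the purpose, so the results do not exclude efficient methods for particular smooth functions. We leave open whether Theorem 5.1 extends to all $\rho\ge2$, and whether a constant-factor approximation exists for $n=2$.

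## Appendix A. Proofs of the Auxiliary Lemmata

### A.1. Proof of Lemma 2.1

Let $\mathbf o$ range over the points of obstacles and $\mathbf z$ over the points of targets. Define

$$F(\mathbf x)=\min\Big\{\overline h,\ \min_{\mathbf o}\big(h(\mathbf o)+\Lambda\|\mathbf x-\mathbf o\|_\infty\big)\Big\},$$

$$G(\mathbf x)=\max\Big\{\underline h,\ \max_{\mathbf z}\big(h(\mathbf z)-\Lambda\|\mathbf x-\mathbf z\|_\infty\big)\Big\},$$

and set $f=F+G-\underline h$. Both $F$ and $G$ are $\Lambda$-Lipschitz, so $f$ is $2\Lambda$-Lipschitz. Further,

$$f=F+(G-\underline h)\ge F,\qquad f-\varepsilon=G-(\overline h-F)\le G. \tag{3}$$

The distance assumption and $\Lambda\ge\overline h-\underline h$ give $G=\underline h$ on obstacles and $F=\overline h$ on targets. So $f=F\le h$ on obstacles and $f-\varepsilon=G\ge h$ on targets. Since $G$ never exceeds the largest level of a target, (a) follows from (3).

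A function $P$ as in (b) satisfies $G\le P\le F$ by its Lipschitz property, and (3) gives the claim.

For a single segment, the inner minimum in $F$ is the value function of a linear program of fixed size. It is thus the maximum of a bounded number of rational affine functions. The same holds for $G$ with minimum and maximum exchanged. Consider all lines on which two of these affine functions, or the constants $\underline h,\overline h$, coincide. The function $f$ is affine on every cell of this arrangement, which can be triangulated in polynomial time. ∎

### A.2. Proof of Lemma 2.2

The quadratic $d(u)=q(\mathbf y+uR\mathbf e_i)-q(\mathbf y)$ satisfies $d(0)=0$ and $d(\pm1)\le-1$. Hence, for $|u|\ge1$,

$$d(u)=d(1)\,\frac{u(u+1)}2+d(-1)\,\frac{u(u-1)}2\le-u^2 .$$

Set $u=(z_i-y_i)/R$ and assume $|u|\ge1$, as otherwise there is nothing to show. Let $\mathbf z'\in\mathcal D$ arise from $\mathbf z$ by replacing $z_i$ with $y_i$. Since $q$ has no bivariate terms,

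$$4\ge q(\mathbf z')=q(\mathbf z)-d(u)\ge u^2 .$$

Thus $|u|\le2$. ∎

### A.3. Proof of Lemma 4.1

Shrinking the variables and recovering squares from inversions are ideas from [3], which we adapt to (N) and (H).

Substitute $\xi=a/(1+a)$, so that $1/(1+a)=1-\xi$. This increasing map preserves rational intervals, and $|\xi|\le2\sigma$ implies $|a|\le\frac1{511}$. Equation (H) becomes $\xi_i+\xi_j=2\xi_k$. Equation (N) becomes $\xi_j=\iota(\xi_i)$ for the involution

$$\iota(\xi)=-\frac{\xi}{1-2\xi}.$$

Fix one variable to $0$. With a single equation we can then define a new variable as the mean of two earlier ones, or as the half, the negative, or the image under $\iota$ of an earlier one. We can also define $2\xi^2$, because

$$\frac{\iota(\xi)+\iota(-\xi)}2=-\frac{2\xi^2}{1-4\xi^2}=\iota(2\xi^2).$$

Represent $z_j$ by $\xi_j=\sigma z_j$, with the correspondingly scaled interval.

- For an equation $z_i+z_j=z_k$, define $\mu=(\xi_i+\xi_j)/2$ and impose $\xi_k+0=2\mu$.
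- For an equation $z_iz_j=z_k$, define $s_\pm=2\big((\xi_i\pm\xi_j)/2\big)^2$, and define $\mu=\sigma\xi_k$ by ten halvings. Impose $s_++(-s_-)=2\mu$. This says $\xi_i\xi_j=\sigma\xi_k$, which is equivalent to $z_iz_j=z_k$.

Every new variable is uniquely determined as a rational function of $\mathbf z$ over $\mathbb Q$. For $\mathbf z$ with entries in $[-1,1]$, its absolute value is at most $2\sigma$, so we may give it the interval $[-2\sigma,2\sigma]$. Each original equation creates a bounded number of variables and equations. ∎
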